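\documentclass[11pt]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{A short proof of degree growth for Markov bases\\ for Forman--Ricci curvature of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Forman--Ricci curvature of an edge in a graph is determined by the degrees of its endpoints. Graphs of maximum degree $\Delta$ with given degree and curvature frequencies can be explored using a Markov basis for the Lawrence lifting of an integer matrix $B_\Delta$. Coons and Zucal (2026) proved that for every $\Delta\geq4$, the matrix $B_\Delta$ has a primitive move of degree $2(\lfloor\Delta/2\rfloor-1)^2+1$, so that the lifting has an indispensable move of twice this degree. We give a short proof with no case analysis. It uses a different move, which comes from adding the sequence $1,2,\dots,n,\dots,2,1$ to a shifted copy of itself. The same method shows that the largest degree of a primitive move grows exponentially in $\Delta$, as their computations suggested. It also gives a direct proof that their degree three moves form a lattice basis.
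\end{abstract}

\section{Introduction}

Networks model pairwise interactions throughout the sciences, and geometric ideas offer a way to describe their structure that does not depend on the application. Ricci curvature has been particularly useful in this role. It has several inequivalent analogues on graphs, including those of Forman \cite{Forman} and Ollivier \cite{Ollivier}, and discrete curvature has been applied, for instance, to locate bottlenecks in graph neural networks \cite{Topping}. This article concerns Forman--Ricci curvature, which at each edge depends only on the degrees of the two endpoints.

To learn how much curvature says about a network, one would like to explore all graphs that share its curvatures. Roost, Devriendt, Zucal and Jost \cite{Roost} studied this problem when the vertex degrees are also fixed. Building on work of Stanton and Pinar on joint degree matrices \cite{SP}, they reduced it to finding a Markov basis in the sense of Diaconis and Sturmfels \cite{DS}. For simple graphs of maximum degree $\Delta$, the moves in question correspond to the primitive moves of an explicit matrix $B_\Delta$. These have been computed only for small $\Delta$.

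Coons and Zucal \cite{CZ} showed that the moves are necessarily complicated: for each $\Delta\geq4$, there is a primitive move for $B_\Delta$ of degree $2(\lfloor\Delta/2\rfloor-1)^2+1$. They define a move whose coefficients depend on the parity and position of an index. They then check that it lies in the kernel by treating four boundary indices and six further cases, and prove primitivity by propagating zeros through its support. We know of no other proof of their theorem.

In the present work, we prove the same statement with a different move. We assign a polynomial in one variable to each exchange of two degree pairs with the same sum. Membership in the kernel then becomes a linear relation among polynomials, and our relation is a sum of three rows of numbers, displayed in Example~\ref{ex:table}. Primitivity follows from a $2\times2$ determinant. A second relation gives primitive moves of degree exponential in $\Delta$, which settles a question raised at the end of \cite[Section~3]{CZ}.

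Two of the ideas we use come from earlier work. Encoding the line sums of an array by polynomials is standard in discrete tomography; see Hajdu and Tijdeman \cite{HT}. Matching the entries of a move by their index sums, and using an entry equal to $1$ to finish the proof of primitivity, both appear in \cite[Lemma~3.3 and Theorem~3.4]{CZ}. Our proofs do not rely on any result of \cite{CZ}.

\subsection*{Organization}

Section~\ref{sec:def} fixes notation and recalls the matrix $B_\Delta$. Section~\ref{sec:main} contains the whole proof of the theorem of Coons and Zucal. The remaining sections are further applications of the method: exponential growth in Section~\ref{sec:exp}, and the lattice basis of \cite{CZ} in Section~\ref{sec:lattice}.

\section{Definitions and notation}\label{sec:def}

We recall the setting of \cite{Roost,CZ}, beginning with graphs and then turning to Markov bases.

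\subsection{Forman--Ricci curvatures and joint degree matrices}

Let $G$ be a simple graph with maximum degree $\Delta$ and no isolated vertices. The \emph{Forman--Ricci curvature} of an edge $vw$ is $4-\deg(v)-\deg(w)$. The \emph{joint degree matrix} of $G$ records, for each unordered pair $ij$ with $1\leq i\leq j\leq\Delta$, the number $J_{ij}$ of edges whose endpoints have degrees $i$ and $j$. We view it as a vector in $\ZZ^{\binom{\Delta+1}{2}}$, with standard basis $\be_{ij}=\be_{ji}$. We call $i+j$ the \emph{level} of the pair $ij$.

The sum of the entries of $J$ on level $\kappa$ counts the edges of curvature $4-\kappa$. The coefficient of $t^a$ in $\sum_{i\leq j}J_{ij}(t^i+t^j)$ is $a$ times the number of vertices of degree $a$. The matrix $B_\Delta$ has these $3\Delta-1$ linear forms as its rows. Thus $\bv\in\ker(B_\Delta)$ if and only if
\begin{align}
\sum_{i\leq j,\ i+j=\kappa}v_{ij}&=0\quad\text{for every level }\kappa,\text{ and}\label{eq:C}\\
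\sum_{i\leq j}v_{ij}(t^i+t^j)&=0\quad\text{in }\ZZ[t].\label{eq:D}
\end{align}

\subsection{Markov bases and Lawrence liftings}

A \emph{move} for an integer matrix $A$ is an element of $\ker_\ZZ(A)$. Write it as $\bu=\bu^+-\bu^-$, where $\bu^+$ and $\bu^-$ are nonnegative with disjoint supports. Its \emph{degree} is the sum of the entries of $\bu^+$. A \emph{Markov basis} is a finite set of moves such that any two nonnegative integer vectors with the same image under $A$ can be joined by adding and subtracting these moves, staying nonnegative at each step. A move is \emph{indispensable} if, up to sign, it lies in every Markov basis.

\begin{definition}
A nonzero move $\bu$ is \emph{primitive} if the only moves $\bv$ with $\bv^+\leq\bu^+$ and $\bv^-\leq\bu^-$ are $\mathbf 0$ and $\bu$.
\end{definition}

The joint degree matrix of a simple graph obeys upper bounds on its entries \cite{SP}. To respect them, one adds slack variables and works with $\Lambda(B_\Delta)$, where
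\[
\Lambda(A)=\begin{pmatrix}A&0\\ I&I\end{pmatrix}
\]
is the \emph{Lawrence lifting} of $A$. As in \cite{CZ}, we use the following general fact to pass from $B_\Delta$ to its lifting.

\begin{theorem}[{\cite[Theorem~7.1]{Sturmfels}}]\label{thm:lawrence}
Up to signs, $\Lambda(A)$ has a unique minimal Markov basis. It consists of the vectors $(\bu,-\bu)$, where $\bu$ is a primitive move for $A$.
\end{theorem}

In particular, each of these vectors is indispensable for $\Lambda(A)$.

\section{Degree growth of Markov moves}\label{sec:main}

In this section, we build primitive moves from the simplest vectors that satisfy \eqref{eq:C}. Write $[a]=1+t+\dots+t^{a-1}$.

\begin{definition}
For integers $i\geq0$ and $a,b\geq1$ with $i+a+b<\Delta$, define the \emph{swap}
\[
\bs(i,a,b)=\be_{i+1,\,i+1+a+b}-\be_{i+1+a,\,i+1+b}.
\]
Its \emph{level} is the common level $2i+a+b+2$ of its two distinct pairs. Its \emph{profile} is the polynomial $t^i[a][b]$.
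\end{definition}

Every swap satisfies \eqref{eq:C}. At $\bs(i,a,b)$, the left side of \eqref{eq:D} equals
\[
t^{i+1}(1-t^a)(1-t^b)=t(1-t)^2\cdot t^i[a][b].
\]
So for swaps $\bs_k$ with profiles $p_k$ and integers $d_k$, we have
\begin{equation}\label{eq:dictionary}
\sum_k d_k\bs_k\in\ker(B_\Delta)\quad\Longleftrightarrow\quad\sum_k d_kp_k=0.
\end{equation}

\begin{lemma}\label{lem:primitive}
Let $\bs_0,\dots,\bs_m$ be swaps on distinct levels, with profiles $p_0,\dots,p_m$. Suppose that $p_1,\dots,p_m$ are linearly independent and that $p_0+\sum_{k=1}^m c_kp_k=0$ for some integers $c_k$. Then $\bu=\bs_0+\sum_{k=1}^m c_k\bs_k$ is a primitive move for $B_\Delta$ of degree $1+\sum_{k=1}^m|c_k|$.
\end{lemma}

\begin{proof}
By \eqref{eq:dictionary}, $\bu$ is a move. It has the stated degree because the swaps have disjoint supports. Let $\bv$ be a move with $\bv^+\leq\bu^+$ and $\bv^-\leq\bu^-$. Then $\bv$ is supported on the pairs of the swaps, and by \eqref{eq:C} its entries at the two pairs of each swap are opposite. Hence $\bv=\sum_{k=0}^m d_k\bs_k$ with $d_0\in\{0,1\}$. The move $\bv-d_0\bu$ is a combination of $\bs_1,\dots,\bs_m$, so it is zero by \eqref{eq:dictionary} and independence.
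\end{proof}

The relation that we need can be seen in a small case.

\begin{example}\label{ex:table}
Let $\Delta=8$. Listing the coefficients of $1,t,\dots,t^5$, we have
\[
\begin{array}{r|cccccc}
{[3]^2} & 1&2&3&2&1&0\\
t[3]^2 & 0&1&2&3&2&1\\
4+2t+2t^4+4t^5 & 4&2&0&0&2&4\\ \hline
5\cdot[6] & 5&5&5&5&5&5
\end{array}
\]
Each monomial $t^i$ is the profile of $\bs(i,1,1)$. The relation therefore gives the move of degree $19$ with
\begin{align*}
\bu^+&=\be_{17}+\be_{28}+4\be_{13}+2\be_{24}+2\be_{57}+4\be_{68}+5\be_{27},\\
\bu^-&=\be_{44}+\be_{55}+4\be_{22}+2\be_{33}+2\be_{66}+4\be_{77}+5\be_{18}.
\end{align*}
\end{example}

\begin{theorem}[{Coons--Zucal \cite[Theorem~3.5]{CZ}}]\label{thm:main}
For every integer $\Delta\geq4$, the matrix $B_\Delta$ has a primitive move of degree $2(\lfloor\Delta/2\rfloor-1)^2+1$.
\end{theorem}

\begin{proof}
Let $n=\lfloor\Delta/2\rfloor-1$, so that $n\geq1$ and $2n+1<\Delta$. The coefficients of $[n]^2$ are $1,2,\dots,n,\dots,2,1$. Those of $[n]^2+t[n]^2$ are therefore $1,3,\dots,2n-1,2n-1,\dots,3,1$. Raising each of them to $2n-1$ gives
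\begin{equation}\label{eq:identity}
[n]^2+t[n]^2+\sum_{j=1}^{n-1}2j\,\bigl(t^{n-1-j}+t^{n+j}\bigr)-(2n-1)[2n]=0.
\end{equation}
The polynomials $[n]^2$, $[2n]$ and $t[n]^2$ are the profiles of $\bs(0,n,n)$, $\bs(0,1,2n)$ and $\bs(1,n,n)$, on levels $2n+2$, $2n+3$ and $2n+4$. Each monomial $t^i$ in the sum is the profile of $\bs(i,1,1)$, on level $2i+4$. Since $t^{n-1}$ and $t^n$ are absent from the sum, all these levels are distinct.

The coefficients of $t^{n-1}$ and $t^n$ form the vector $(n-1,n)$ for $t[n]^2$ and the vector $(1,1)$ for $[2n]$. These two vectors are independent, so $t[n]^2$, $[2n]$ and the monomials in the sum are independent. Lemma~\ref{lem:primitive}, with $p_0=[n]^2$, now gives a primitive move of degree
\[
1+1+4\binom n2+(2n-1)=2n^2+1.\qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Corollary~3.6]{CZ}}]
For every $\Delta\geq4$, the unique minimal Markov basis of $\Lambda(B_\Delta)$ has an element of degree $4(\lfloor\Delta/2\rfloor-1)^2+2$.
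\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lawrence} to the move $\bu$ of Theorem~\ref{thm:main}. By \eqref{eq:C}, the vectors $\bu^+$ and $\bu^-$ have the same sum, so $(\bu,-\bu)$ has twice the degree of $\bu$.
\end{proof}

\section{Exponential degree growth}\label{sec:exp}

Lemma~\ref{lem:primitive} applies to any suitable relation among profiles. In this section, we choose one whose coefficients include a Fibonacci number. Let $\varphi=(1+\sqrt5)/2$, and recall that $F_{2r}=(\varphi^{2r}-\varphi^{-2r})/\sqrt5$.

\begin{theorem}\label{thm:exp}
Let $\Delta\geq5$ and $r=\lfloor(\Delta-3)/2\rfloor$. Then $B_\Delta$ has a primitive move of degree at least $F_{2r}+1>\varphi^{\Delta-4}/\sqrt5$. Consequently, $\Lambda(B_\Delta)$ has an indispensable move of at least twice this degree.
\end{theorem}

\begin{proof}
Since $r\geq1$ and $2r+2<\Delta$, the following swaps are defined, and their levels are distinct.
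\[
\begin{array}{l|l|l}
\text{swap}&\text{profile}&\text{level}\\ \hline
\bs(2r,1,1)&t^{2r}&4r+4\\
\bs(0,1,1)&1&4\\
\bs(1,1,2)&t+t^2&7\\
\bs(2j-1,1,1),\quad 1\leq j\leq r&t^{2j-1}&4j+2\\
\bs(2j-4,3,3),\quad 2\leq j\leq r&t^{2j-4}[3]^2&4j
\end{array}
\]
The profiles below the first are monic, and there is exactly one of each degree $0,1,\dots,2r$. Hence they are independent, and $p_0=t^{2r}$ is an integer combination of them. Let $\alpha$ and $\beta$ be the coefficients of $1$ and $t+t^2$ in this combination. Lemma~\ref{lem:primitive} gives a primitive move of degree at least $1+|\beta|$.

To find $\beta$, keep only the even powers of $t$ and put $y=t^2$. As $[3]^2=1+2t+3t^2+2t^3+t^4$, we obtain
\[
y^r=\alpha+\beta y+(1+3y+y^2)Q(y)
\]
for some polynomial $Q$. The roots of $1+3y+y^2$ are $-\varphi^2$ and $-\varphi^{-2}$. Evaluating at both and subtracting gives $|\beta|=F_{2r}$. Finally, $F_{2r}+1>\varphi^{2r}/\sqrt5$ and $2r\geq\Delta-4$. The claim about $\Lambda(B_\Delta)$ follows from Theorem~\ref{thm:lawrence}.
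\end{proof}

The growth cannot be faster than exponential. For a $d\times N$ integer matrix of rank $d$, every primitive move has degree at most $(d+1)(N-d)D$, where $D$ is the largest absolute value of a $d\times d$ minor \cite[Theorem~4.7]{Sturmfels}. Apply this to a maximal independent set of rows of $B_\Delta$. The columns have Euclidean length at most $\sqrt5$, so $D\leq5^{(3\Delta-1)/2}$ by Hadamard's inequality. Thus the largest degree of a primitive move for $B_\Delta$ is $2^{\Theta(\Delta)}$. We do not determine the exact rate.

\section{Lattice basis}\label{sec:lattice}

Although primitive moves can be very large, Coons and Zucal showed that $\ker_\ZZ(B_\Delta)$ has a basis of moves of degree three. Their argument uses a rank formula from \cite{Roost}. Here we keep their moves and their triangularity idea, and use profiles in place of the rank formula.

Let $R$ be the set of pairs $xy$ with $3\leq x\leq y<\Delta$. For $xy\in R$, put $c=y-x+1$ and
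\[
\bb_{xy}=\bs(0,x-1,c)-\bs(0,x-2,c)-\bs(x-2,1,c).
\]
This is the move denoted $\bb_{1,\,y-x+2,\,y,\,y+1}$ in \cite{CZ}.

\begin{theorem}[{\cite[Theorem~4.6]{CZ}}]
For $\Delta\geq4$, the vectors $\bb_{xy}$ with $xy\in R$ are moves of degree three and form a $\ZZ$-basis of $\ker_\ZZ(B_\Delta)$.
\end{theorem}

\begin{proof}
Since $[x-1]-[x-2]-t^{x-2}=0$, the vector $\bb_{xy}$ is a move by \eqref{eq:dictionary}. Its three swaps have levels $y+2$, $y+1$ and $x+y$, which are distinct, so its degree is three.

Order the pairs by level, breaking ties by the smaller index. The highest level of $\bb_{xy}$ is $x+y$, and its part on that level is $\be_{xy}-\be_{x-1,y+1}$. So its last nonzero entry is a $1$ at $xy$. It follows that the $\bb_{xy}$ are independent, and that any move can be reduced to a move $\bv$ vanishing on $R$ by subtracting an integer combination of them.

The pairs outside $R$ are those containing $1$, $2$ or $\Delta$. On a level $\kappa$ with $4\leq\kappa\leq\Delta+1$, these are the two pairs of $\bs(0,1,\kappa-3)$. On any other level there is only one such pair. By \eqref{eq:C}, $\bv$ is therefore a combination of $\bs(0,1,1),\dots,\bs(0,1,\Delta-2)$. Their profiles $[1],\dots,[\Delta-2]$ are independent, so $\bv=\mathbf 0$ by \eqref{eq:dictionary}.
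\end{proof}

\end{document}
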